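# Entropy and Bernoulli shift representations of weakly dependent random fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how fast the $\eta$-weak dependence coefficients of a random field on $\mathbb Z^d$ must decay before the field is forced to carry a positive amount of randomness per site. For $\eta(r)=O(e^{-\psi(r)})$, the answer is governed by the integral $\int_1^\infty\psi(r)r^{-d-1}dr$. When it converges, we construct a stationary binary field with this decay and zero entropy. The field is determined by its values outside any ball and cannot be approximated by finitely dependent fields. When the integral diverges in a regular manner, every nondegenerate finite-valued triangular array has positive entropy per site, without stationarity. Finally, the rate $\exp\{-r^d/(\log\log r)^\gamma\}$ with $\gamma<1$ forces a stationary field to be a Bernoulli shift of IID innovations.

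## 1 Introduction

Pan and Pan (2024) prove a law of large numbers and a central limit theorem for $\eta$-weakly dependent triangular arrays of random fields. All three of their examples are functions of independent innovations, and each dependence bound comes from truncating the function to a finite window. Their two non-mixing examples, like that of Andrews (1984), store infinitely many past innovations in the digits of one real number. This raises the question of whether weak dependence itself requires innovations. Can a field satisfy these limit theorems, take only two values, and have no entropy at all?

We show that it can, and we locate the rate at which this stops. For instance, a nonconstant stationary binary field with zero entropy and
$$\eta(r)=O\big(\exp\{-r^d/(\log r)^\gamma\}\big)$$
exists if and only if $\gamma>1$. The threshold is equally sharp at every further iterated logarithm. Exponential decay therefore allows zero entropy when $d\ge2$, whereas for $d=1$ we show that it forces a Bernoulli shift representation. The positive results use a feature of the coefficient of Pan and Pan: one index set may surround the other. We do not claim them for the time-ordered coefficient of Doukhan and Louhichi (1999).

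Earlier work mostly goes from a representation to a dependence bound; see Doukhan and Wintenberger (2007), Curato et al. (2022), and Proposition 2 of Pan and Pan (2024). Doukhan and Truquet (2026) give autoregressions that are not causal shifts of their own innovations, but these are Bernoulli shifts on a larger space. Discrete-valued processes were studied by Doukhan et al. (2012), and Curato et al. (2022, Section 2.3) report that $\eta$-weak dependence implies $\alpha$-mixing in the integer-valued case. Corollary 1.1 shows that this implication must be restricted to index sets of bounded size.

In ergodic theory, Burton et al. (1996) construct strongly mixing finite-state processes that are determined by their remote past and future together. These have positive entropy. Dolgopyat et al. (2024) derive the Bernoulli property from exponential mixing, but for diffeomorphisms with a smooth invariant measure. For $d=1$, our integral also appears in the criterion of Vol'berg (1982) for the logarithm of a spectral density to be integrable. That criterion concerns linear prediction and gives no bound on Shannon entropy.

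Our construction borrows soft covering from Wyner (1975), small-bias sets from Naor and Naor (1993), their use as masks from Dodis and Smith (2005), and the interval coupling from Han and Hoshi (1997). The representation theorem uses a variational form of the decomposition of Austin (2018).

Section 2 presents the zero-entropy fields, Section 3 gives the converse results, and Section 4 summarizes. All proofs are in Appendix A.

We write $\rho$ for the maximum metric on $\mathbb Z^d$, $Q_n=\{0,\dots,n-1\}^d$, and $X_U=(X_i)_{i\in U}$. Shannon entropy and mutual information, in natural units, are $H$ and $I$. Two laws are *$\epsilon$-close* if their total variation distance $d_{TV}$ is at most $\epsilon$. Positive constants $c,C$ may differ between occurrences.

## 2 Weakly dependent random fields with zero entropy

### 2.1 Weak dependence and entropy

Following Pan and Pan (2024), let $\eta_X(r)$ be the least number such that
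$$|\mathrm{Cov}(f(X_U),g(X_V))|\le\eta_X(r)\,\Psi,\qquad \Psi=u\|g\|_\infty\mathrm{Lip}(f)+v\|f\|_\infty\mathrm{Lip}(g),$$
for all bounded Lipschitz $f,g$ and all finite $U,V$ with $|U|=u$, $|V|=v$ and $\rho(U,V)\ge r$. Lipschitz constants refer to the sum of the coordinate distances. Finite alphabets carry the discrete metric, which on $\{0,1\}$ is the usual one. For a triangular array, $\bar\eta$ is the supremum over the rows.

For jointly stationary finite-valued fields, put
$$h(X\mid Y)=\lim_n n^{-d}H(X_{Q_n}\mid Y_{Q_n})=\inf_n n^{-d}H(X_{Q_n}\mid Y_{Q_n}),$$
and define the entropy $h(X)$ by omitting $Y$. Then $h(X\mid Z)\le h(X\mid Y)+h(Y\mid Z)$. Being an infimum, $h(X\mid Y)$ is upper semicontinuous under convergence of finite-dimensional laws.

Throughout, $\psi:[1,\infty)\to[0,\infty)$ is nondecreasing and
$$J(R)=\int_1^R\frac{\psi(r)}{r^{d+1}}\,dr .$$

### 2.2 A deterministic binary field

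**Theorem 1.** *Suppose that $J(\infty)<\infty$, and let $\delta\in(0,1/2)$. There is a stationary $\{0,1\}$-valued field $X$ on $\mathbb Z^d$ such that:*

*(i) $\eta_X(r)\le\delta e^{-\psi(r)}$ for all $r\ge1$;*

*(ii) the law of $X_U$ is $\delta$-close to uniform whenever $|U|\le1/\delta$;*

*(iii) $h(X)=0$.*

Adding $\sqrt r$ to $\psi$ preserves the hypothesis, so the next statement loses no generality.

**Corollary 1.1.** *If $\psi(r)\ge\sqrt r$ and $\delta$ is small, this field has the following properties.*

*(i) After centering, it satisfies the assumptions of Theorems 1 and 2 of Pan and Pan (2024) on any regions with $|D_n|\to\infty$.*

*(ii) For every $r$, $X_0$ is almost surely a function of $(X_i)_{\rho(0,i)\ge r}$. If $d=1$, it is a function of $(X_i)_{i\le-r}$. In particular, the mixing coefficient $\alpha_{1,\infty}(r)$ does not tend to zero.*

*(iii) For every $r$, and every real array $(Y_{i,n})$ with $r$-dependent rows on the same probability space,*
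$$\liminf_{n\to\infty}n^{-d}\sum_{i\in Q_n}\mathbb E\min\{1,|X_i-Y_{i,n}|\}\ge\tfrac12-\delta .$$

Part (iii) excludes every Bernoulli shift of independent innovations whose finite-window truncations converge uniformly in $\mathbb L^1$, even if the shift varies with the location and the row.

### 2.3 Reduction of entropy under weak dependence

Theorem 1 is obtained by repeatedly removing a tenth of the entropy of the innovations. In this subsection $J(\infty)<\infty$. We first work on one cube.

**Proposition 1.** *Let $\pi$ be a law on $\{0,1\}$ with entropy $\theta>0$, and let $\delta\in(0,1)$. There is $c>0$ such that, for every large power of two $R$ and with $\epsilon_R=e^{-cR^d}$, some random variables $W\in\{0,1\}^{Q_R}$ and $Y$ satisfy:*

*(a) $Y$ takes at most $\exp(0.9\,\theta R^d)$ values, and $H(W\mid Y)\le\delta\theta R^d$;*

*(b) the law of $W_U$ is $\epsilon_R$-close to $\pi^U$ whenever $|U|\le\frac23R^d$;*

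*(c) $\eta_W(r)\le\delta e^{-\psi(r)}+3\epsilon_R$ for all $r\ge1$.*

A *local function* of a field is its image under a translation-equivariant map of finite radius. A *block factor* is a local function of a finite-valued IID field. We call $X'$ a *$\delta$-perturbation* of $X$ if $\eta_{X'}\le\eta_X+\delta e^{-\psi}$ and the laws of $X'_U$ and $X_U$ are $\delta$-close whenever $|U|\le1/\delta$. The parameters of successive perturbations add.

Placing copies of $W$ on a randomly shifted grid would destroy weak dependence, since two distant sets could both recover the shift. We instead spread each copy over several channels, so that neighbouring copies occupy almost the same sites.

**Proposition 2.** *For every $\varepsilon\in(0,1)$ there is an integer $q=q(\varepsilon,d)$ with the following property. For all $\pi,\theta,\delta$ as above, the IID field with marginal $\pi^q$ has a $\delta$-perturbation $\xi'$ that is a local function of independent finite-valued IID fields $\zeta',\omega'$, with*
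$$h(\zeta')=0.9\,q\theta,\qquad h(\xi'\mid\zeta')\le2\varepsilon q\theta .$$

The usual heredity bound says nothing at distances smaller than the radius of a local function. The last step controls those distances too.

**Proposition 3.** *Let $X$ be a local function of independent finite-valued IID fields $\zeta,\omega$, with $h(\zeta)>0$. For every $\delta\in(0,1)$, some $\delta$-perturbation $X'$ of $X$ is a local function of independent finite-valued IID fields $\zeta',\omega'$, with*
$$h(\zeta')=0.9\,h(\zeta),\qquad h(X'\mid\zeta')\le h(X\mid\zeta)+\delta .$$

## 3 Positive entropy and Bernoulli shift representations

**Assumption 3.1.** The function $\psi$ is not identically zero, $\psi(r)\le r^d$, and $\limsup_{R\to\infty}J(\log R)/J(R)<1$.

This assumption implies $J(\infty)=\infty$.

**Theorem 2.** *Suppose that Assumption 3.1 holds.*

*(i) Let $\{X_{i,n}:i\in D_n,n\ge1\}$ take values in a fixed finite set, where the finite regions $D_n\subset\mathbb Z^d$ are arbitrary. If $\bar\eta(r)=O(e^{-\psi(r)})$ and $\liminf_n|D_n|^{-1}\sum_{i\in D_n}H(X_{i,n})>0$, then*
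$$\liminf_{n\to\infty}|D_n|^{-1}H\big((X_{i,n})_{i\in D_n}\big)>0 .$$

*(ii) Let $X$ be stationary and real-valued, with $X_0$ nonconstant and $\eta_X(r)=O(e^{-\psi(r)})$. Then $(\mathbf 1\{X_i>z\})_i$ has positive entropy for some $z$.*

**Example 3.1.** Let $\log_k$ be the $k$-fold iterated logarithm, and for large $r$ take
$$\psi(r)=\frac{r^d}{\log_1r\cdots\log_{k-1}r\,(\log_kr)^\gamma},\qquad\gamma>0 .$$
If $\gamma>1$, then $J(\infty)<\infty$. If $\gamma\le1$, then $J(R)$ has order $(\log_kR)^{1-\gamma}$ or $\log_{k+1}R$, and Assumption 3.1 holds. Hence a nonconstant stationary binary field with zero entropy and $\eta=O(e^{-\psi})$ exists exactly when $\gamma>1$.

*Remark.* Divergence of $J$ alone would not suffice. The $j$th approximation in the proof of Theorem 1 has a finite dependence range $r_j$, and the later perturbations may be arbitrarily small. We can thus arrange $\eta_X(r)\le e^{-r^d}$ on infinitely many disjoint intervals $(r_j,2r_j]$. Then $J(\infty)=\infty$ for $\psi(r)=\min\{r^d,-\log\eta_X(r)\}$.

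A slightly faster rate produces the innovations themselves.

**Theorem 3.** *Let $X$ be a stationary real-valued field with*
$$\eta_X(r)=O\big(\exp\{-r^d/(\log\log r)^\gamma\}\big)$$
*for some $\gamma<1$. Then $X$ has the law of $\big(\Phi((\varepsilon_{i+j})_{j\in\mathbb Z^d})\big)_{i\in\mathbb Z^d}$ for an IID field $(\varepsilon_i)$ and a measurable $\Phi$.*

## 4 Summary

On the whole scale of iterated logarithms, $\eta$-weak dependence allows zero entropy precisely when $\int_1^\infty\psi(r)r^{-d-1}dr$ converges. The limit theory of Pan and Pan (2024) therefore covers fields that no finitely dependent array can approximate. Above the threshold, positive entropy holds even for non-stationary arrays on arbitrary regions.

We do not know whether the rate in Theorem 3 is optimal. For rates between those of Theorems 2 and 3, the existence of a Bernoulli shift representation remains open.

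## A Proofs of the lemmas, propositions, and theorems

For the Hoeffding, bounded differences and Efron–Stein inequalities, and for Herbst's argument, see Boucheron et al. (2013). We often use
$$|\mathrm{Cov}(F,G)|\le2\|G\|_\infty\mathbb E|F-a|,\qquad a\in\mathbb R.\tag{A.1}$$
On a finite alphabet, $\mathrm{osc}(f):=\max f-\min f\le u\,\mathrm{Lip}(f)$, so $\mathrm{osc}(f)\|g\|_\infty\le\Psi$. Markov kernels between finite sets are always realized with finite-valued independent randomness.

**Lemma A.1.** *Consider fields with finite alphabets.*

*(a) If two laws of $X_{U\cup V}$ are $\epsilon$-close, the corresponding covariances of $f(X_U)$ and $g(X_V)$ differ by at most $3\epsilon\Psi$.*

*(b) Let $W^j$ be independent fields on sets $D_j$, each with coefficient at most $\eta$. If every site lies in at most $q$ of these sets, the field $i\mapsto(W^j_i)_{j:\,i\in D_j}$ has coefficient at most $q\eta$.*

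*Proof.* (a) Subtract a constant so that $\|f\|_\infty=\mathrm{osc}(f)/2$. The difference is then at most $6\epsilon\|f\|_\infty\|g\|_\infty$.

(b) In the argument of $g$, replace the $W^j$ by independent copies one at a time. Given all other variables, the $j$th change in $\mathbb E[fg]$ is a covariance of two functions of $W^j$. It is at most
$$\big(|U\cap D_j|\,\|g\|_\infty\mathrm{Lip}(f)+|V\cap D_j|\,\|f\|_\infty\mathrm{Lip}(g)\big)\,\eta(\rho(U,V)).$$
Sum over $j$. ∎

**Lemma A.2.** *Any two laws $\mu,\nu$ on finite sets have a coupling $(A,B)$ with*
$$H(B\mid A)\le1+\mathbb E(\imath(B)-\imath(A))_+,$$
*where $\imath(A)=-\log\mu(A)$ and $\imath(B)=-\log\nu(B)$.*

*Proof.* Partition $[0,1)$ into intervals $I_a$ of lengths $\mu(a)$, and also into intervals $I'_b$ of lengths $\nu(b)$. Read $A$ and $B$ from one uniform point. Then
$$H(B\mid A)=\sum_{a,b}|I_a\cap I'_b|\log\frac{|I_a|}{|I_a\cap I'_b|}.$$
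The terms with $I'_b\subset I_a$ total at most $\mathbb E(\imath(B)-\imath(A))_+$. For each $a$ there are at most two other nonzero terms, each at most $|I_a|/e$. ∎

**Lemma A.3.** *For every $\varepsilon>0$ there is an integer $K$ with the following property. For each integer $t\ge1$ there is a random set $Z\subset\mathbb Z^d$, whose indicator is a block factor of radius $Kt$, such that the tiles $z+Q_t$, $z\in Z$, are disjoint and cover each site with probability at least $1-\varepsilon$. Moreover, $h(Z)\to0$ as $t\to\infty$.*

*Proof.* Give the sites IID uniform labels from a large finite ordered set. Let $\chi(x)$ be the site with the largest label within distance $(K-1)t$ of $x$, with ties broken lexicographically. Put $z\in Z$ if $\chi$ is constant on $z+Q_t$ and $z\equiv\chi(z)\pmod t$. Overlapping tiles have congruent corners, so they coincide.

Suppose that the largest label within distance $Kt$ of $i$ is attained only once, and within distance $(K-2)t$. Then $\chi$ is constant within distance $t$ of $i$, so $i$ is covered. With enough labels, this event has probability at least $(1-2/K)^d-\varepsilon/2$. Take $K$ large. The last assertion follows from $\mathbb P(0\in Z)\le t^{-d}$. ∎

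### A.1 Proof of results in Section 2

Since $\psi$ is monotone, $J(\infty)<\infty$ gives $\sum_k2^{-kd}\psi(2^{k+1})<\infty$ and $\psi(r)=o(r^d)$.

#### A.1.1 Proof of Proposition 1

Let $\ell$ be a power of two, and divide $Q_R$ into *cells* of side $\ell$. Let $\mathcal C$ be the set of cells, and put $\mathbb G=(\mathbb Z/2)^b$ with $b=\lceil\theta\ell^d/\log2\rceil\le\ell^d$. Lemma A.2 gives a kernel $\Gamma$ that sends the uniform law on $\mathbb G$ to $\pi^{Q_\ell}$, with conditional entropy $O(\ell^{d/2})$. We apply $\Gamma$ to elements of $\mathbb G^{\mathcal C}$ independently on each cell.

For $2^k\ge\ell$, put $\beta_k=\delta e^{-\psi(2^{k+1})}$. Choose a multiset $S_k\subset\mathbb G^{(2^k/\ell)^d}$ of size $\lceil2(2^{kd}+1)\beta_k^{-2}\rceil$ on which every nontrivial character has average of modulus at most $\beta_k$. By Hoeffding's inequality and a union bound, a random multiset has this property with positive probability.

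Set $m=\lceil25\delta^{-2}e^{2\psi(\ell)}\rceil$. Fix $\ell$ so large that $b\log2\le1.1\,\theta\ell^d$, the conditional entropy of $\Gamma$ is at most $\delta\theta\ell^d/2$, and
$$\ell^{-d}\log m+\sum_{2^k\ge\ell}2^{-kd}\log|S_k|\le\theta/100.\tag{A.2}$$
From now on only $R$ grows. Let $M=\lceil\exp\{7\theta R^d/(8m)\}\rceil$, and let $\kappa$ be uniform on $\{1,\dots,M\}$.

**Claim A.1.** *There are words $w^1,\dots,w^M\in\mathbb G^{\mathcal C}$ such that the following hold for all $y\in\mathbb G^{\mathcal C}$ and all $T\subset Q_R$ with $|T|\le3R^d/(4m)$. The law of $\Gamma(w^\kappa+y)_T$ is $e^{-cR^d}$-close to $\pi^T$. If $T$ is a union of cells, the law of $w^\kappa$ on these cells is $e^{-cR^d}$-close to uniform.*

*Proof.* Choose the words independently and uniformly. Each law in question is then an average $\widehat P$ of $M$ IID probability vectors whose mean is the target law $P$. For $0<\lambda\le1/2$,
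$$\mathbb E|\widehat P(x)-P(x)|\le\min\big\{2P(x),\sqrt{P(x)/M}\big\}\le2M^{-\lambda}P(x)^{1-\lambda}.$$
For a small $\lambda=\lambda(\pi)$, both target laws satisfy $\sum_xP(x)^{1-\lambda}\le e^{1.1\lambda\theta|T|}$. Since $1.1\cdot\frac34<\frac78$, the expected total variation distance is exponentially small in $R^d$.

Changing one word changes this distance by at most $1/M$. It therefore exceeds its mean by $M^{-1/4}$ with probability at most $e^{-2\sqrt M}$. There are only $e^{O(R^d)}$ pairs $(T,y)$, so a union bound applies. ∎

Fix such words, and make the following choices independently.

- Give each cell $x$ a uniform colour $\sigma(x)\in\{1,\dots,m\}$.
- Take copies $\kappa_1,\dots,\kappa_m$ of $\kappa$, and put $Y^0_x=w_x^{\kappa_{\sigma(x)}}$.
- For $\ell\le2^k\le R$, form a mask $N^k\in\mathbb G^{\mathcal C}$ from an independent uniform element of $S_k$ on each dyadic cube of side $2^k$.

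Define
$$Y=Y^0+\sum_kN^k,\qquad W=\Gamma(Y).$$
Let $\mathcal H$ be the $\sigma$-field generated by the colours and the masks, and let $A_j$ be the set of sites of colour $j$. Given $\mathcal H$, the vectors $W_{A_1},\dots,W_{A_m}$ are independent.

*Part (b).* Let $|U|\le\frac23R^d$. By Hoeffding's inequality, all the sets $U\cap A_j$ have size at most $3R^d/(4m)$, except with probability exponentially small in $R^d$. After decreasing $c$, Claim A.1 gives
$$\mathbb E\,d_{TV}\big(\mathcal L(W_U\mid\mathcal H),\pi^U\big)\le\epsilon_R.\tag{A.3}$$
This proves (b). In the same way, $Y^0$ is $\epsilon_R$-close to uniform on any union of cells with at most $\frac23R^d$ sites. This remains true after adding any of the masks.

*Part (a).* The variable $Y$ is determined by the colours, the masks and $\kappa_1,\dots,\kappa_m$. By (A.2), the logarithm of its number of values is at most $0.885\,\theta R^d+m\log2$. Each $Y_x$ is $\epsilon_R$-close to uniform, so each cell contributes at most $(\delta\theta/2+\epsilon_R)\ell^d$ to $H(W\mid Y)$.

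*Part (c) when $r=\rho(U,V)\ge\ell$.* Choose $k$ with $2^k\le r<2^{k+1}$. No dyadic cube of side $2^k$ meets both $U$ and $V$. By symmetry, we may assume that the union $\bar U$ of those meeting $U$ has at most $R^d/2$ sites.

Given $Y'=Y-N^k$, the vectors $W_U$ and $W_V$ are independent. Hence the covariance equals $\mathrm{Cov}(F(Y'_{\bar U}),g(W_V))$, where
$$F(y)=\mathbb E f\big(\Gamma(y+N^k_{\bar U})_U\big).$$
Convolution with the law of $N^k_{\bar U}$ multiplies each nontrivial character by a number of modulus at most $\beta_k$. By Parseval's identity, $F$ has standard deviation at most $\beta_k\,\mathrm{osc}(f)/2$ under the uniform law. Since $Y'_{\bar U}$ is $\epsilon_R$-close to uniform, (A.1) bounds the covariance by $(\beta_k+2\epsilon_R)\Psi$. Finally, $\beta_k\le\delta e^{-\psi(r)}$.

*Part (c) when $1\le r<\ell$.* If $u+v\le\frac23R^d$, use (b) and Lemma A.1(a). Otherwise assume $u\le v$, so that $u\le R^d/2$ and $v\ge R^d/3$. By (A.1) and (A.3),
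$$|\mathrm{Cov}(\mathbb E[f\mid\mathcal H],\mathbb E[g\mid\mathcal H])|\le2\epsilon_R\Psi .$$
The Efron–Stein inequality over the colours gives, for large $R$,
$$\mathbb E\,\mathrm{Var}(g\mid\mathcal H)\le\mathrm{Lip}(g)^2\,\mathbb E\sum_j|A_j|^2\le2\,\mathrm{Lip}(g)^2R^{2d}/m .$$
Thus $|\mathbb E\,\mathrm{Cov}(f,g\mid\mathcal H)|\le5m^{-1/2}\Psi\le\delta e^{-\psi(r)}\Psi$. ∎

#### A.1.2 Proof of Proposition 2

Take $K$ from Lemma A.3 and a power of two $L\ge6dK$. Put $q=L^d$, and index the $q$ channels by $Q_L$. Let $t$ be a large power of two, let $R=Lt$, and take $Z$ from Lemma A.3. Apply Proposition 1 with $\delta_1=\min\{\varepsilon/2,\delta/(2q)\}$.

Given $Z$, take independent copies $W^z$ of $W$ for $z\in Z$, and set
$$\xi'_{z+ta+y}(a)=W^z_{ta+y},\qquad a\in Q_L,\ y\in Q_t.$$
Thus $W^z$ occupies one channel at each site of $z+Q_R$. No bit is assigned twice, because the tiles are disjoint. Fill the unassigned bits independently with law $\pi$.

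*Entropy.* Let $\zeta'$ be a finite-valued IID field with entropy $0.9q\theta$. For $z\in Z$, generate $Y^z$ from $\zeta'_{z+Q_t}$ by Lemma A.2, and then $W^z$ from $Y^z$. Collect all other randomness in $\omega'$. Then $\xi'$ is a local function of radius at most $2R$.

Put $s=0.9\,\theta R^d$. Proposition 1(a) gives $\mathbb P(\imath(Y)>s+x)\le e^{-x}$, while $\imath(\zeta'_{Q_t})$ has mean $s$ and variance $O(t^d)$. Hence $H(Y\mid\zeta'_{Q_t})=O(t^{d/2})$. On a large cube, apply the chain rule to $Z$, then the $W^z$, then the unassigned bits. This gives, for large $t$,
$$h(\xi'\mid\zeta')\le h(Z)+O(t^{-d/2})+\delta_1q\theta+\varepsilon q\theta\le2\varepsilon q\theta .$$

*Local laws.* A set $U$ meets at most $q|U|$ of the copies. If $|U|\le\frac23R^d$, the law of $\xi'_U$ is therefore $q|U|\epsilon_R$-close to the product law.

*Dependence.* Let $r=\rho(U,V)\ge1$. Lemma A.1(b) gives
$$|\mathrm{Cov}(f,g\mid Z)|\le q(\delta_1e^{-\psi(r)}+3\epsilon_R)\Psi .$$
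It remains to bound the covariance of $F(Z)=\mathbb E[f\mid Z]$ and $G(Z)=\mathbb E[g\mid Z]$. The construction defines $F$ and $G$ on every set whose tiles are disjoint. Put
$$Z_U=\{z\in\mathbb Z^d:|U\cap(z+Q_R)|>\tfrac23R^d\},$$
and define $Z_V$ likewise. By Proposition 1(b), deleting a point $z\notin Z_U$ changes $F$ by at most $\epsilon_R|U\cap(z+Q_R)|\,\mathrm{Lip}(f)$. Hence
$$|F(Z)-F(Z\cap Z_U)|\le q\epsilon_Ru\,\mathrm{Lip}(f),$$
and similarly for $G$.

Let $z\in Z_U$ and $z'\in Z_V$. Since $U$ and $V$ are disjoint,
$$\tfrac43R^d<|(z+Q_R)\cup(z'+Q_R)|\le R^d+d\rho(z,z')R^{d-1}.$$
Thus $\rho(z,z')>R/(3d)\ge2Kt$, so $Z\cap Z_U$ and $Z\cap Z_V$ are independent. By (A.1), $|\mathrm{Cov}(F(Z),G(Z))|\le2q\epsilon_R\Psi$.

Altogether $\eta_{\xi'}(r)\le\frac12\delta e^{-\psi(r)}+5q\epsilon_R$, and $\eta_{\xi'}(r)=0$ for $r>4R$. Since $\psi(4R)=o(R^d)$, it suffices to take $t$ large. ∎

#### A.1.3 Proof of Proposition 3

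We first rewrite $\zeta$ in terms of many sparse fields, and then perturb each of them independently.

Let $X$ have radius $r_0$, and put $\theta_0=h(\zeta)$. Fix $\varepsilon$ with $(3\theta_0+2)\varepsilon\le\delta$, and take the corresponding $K$ and $q$. For a large integer $s$, put
$$r_1=r_0+(K+1)s,\quad B=(2r_1+1)^d,\quad\tau=\delta e^{-\psi(4r_1)},\quad n=\lceil(1+3\theta_0)^2B^2\tau^{-2}\rceil .$$
Then $\log n=o(s^d)$. Choose $p\le1/2$ so that $\pi=\mathrm{Bernoulli}(p)$ satisfies $nqH(\pi)=\theta_0$. Since $p\log(1/p)\le H(\pi)\le2\sqrt p$,
$$nqp\le2\theta_0,\qquad\log(1/p)=o(s^d).$$

Let $\xi=(\xi^1,\dots,\xi^n)$ consist of independent IID fields with marginal $\pi^q$. Both $\imath(\xi_{Q_s})$ and $\imath(\zeta_{Q_s})$ have mean $\theta_0s^d$. Their variances are at most $\theta_0s^d\log(1/p)$ and $O(s^d)$, respectively. Lemma A.2 therefore couples them with $H(\zeta_{Q_s}\mid\xi_{Q_s})=o(s^d)$.

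Take an independent tiling of side $s$ from Lemma A.3. Generate $\zeta$ from $\xi$ by this coupling on each tile, and independently off the tiles. The resulting $\zeta$ has exactly the required IID law. Fix $s$ so large that $h(\zeta\mid\xi)\le\varepsilon\theta_0+\varepsilon$. We now have $X=\Phi(\xi,\tilde\omega)$, where $\Phi$ has radius $r_1$ and $\tilde\omega$ is a finite-valued IID field independent of $\xi$.

Apply Proposition 2 with the rate $\psi(2\,\cdot)$ and a parameter $\delta'$, to be chosen last. Let $\xi'=(\xi'^1,\dots,\xi'^n)$ consist of independent copies of the resulting field, independent of $\tilde\omega$, and put $X'=\Phi(\xi',\tilde\omega)$. Let $\zeta'$ collect their $n$ fields of entropy $0.9qH(\pi)$, and let $\omega'$ collect all other randomness. Then $h(\zeta')=0.9\,\theta_0$.

As $\delta'\to0$, the finite-dimensional laws of $(X',\xi')$ converge to those of $(X,\xi)$, uniformly over index sets of any fixed size. For small $\delta'$, this gives the required closeness of local laws. By upper semicontinuity, it also gives
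$$h(X'\mid\zeta')\le h(X\mid\xi)+\varepsilon+h(\xi'\mid\zeta')\le h(X\mid\zeta)+(3\theta_0+2)\varepsilon .$$
It remains to bound $\mathrm{Cov}(f(X'_U),g(X'_V))$. Write $r=\rho(U,V)$.

*Case 1: $r>4r_1$.* The two functions use disjoint coordinates of $\tilde\omega$, which we integrate out. We obtain functions of $\xi'$ on at most $Bu$ and $Bv$ sites, at distance at least $r/2$. Their Lipschitz constants are at most $B\,\mathrm{Lip}(f)$ and $B\,\mathrm{Lip}(g)$. Lemma A.1(b) bounds the covariance by $B^2n\delta'e^{-\psi(r)}\Psi$, which suffices for small $\delta'$.

*Case 2: $r\le4r_1$ and $u,v<n$.* For small $\delta'$, Lemma A.1(a) bounds the covariance by $(\eta_X(r)+\tau)\Psi$.

*Case 3: $r\le4r_1$ and, say, $u\ge n$.* Let $w_j$ count the sites of $U$ within distance $r_1$ of $j$. Then $\sum_jw_j=Bu$ and $\sum_jw_j^2\le B^2u$. Changing $\tilde\omega_j$ changes $f$ by at most $w_j\mathrm{Lip}(f)$. Replacing the whole field $\xi'^k$ by zero changes it by at most
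$$\mathrm{Lip}(f)\sum_jw_j\mathbf 1\{\xi'^k_j\ne0\}.$$
For small $\delta'$, each indicator has mean at most $2qp$, and the product of two distinct ones has mean at most $2(qp)^2$. The Efron–Stein inequality for the independent variables $(\tilde\omega_j)_j,\xi'^1,\dots,\xi'^n$ yields
$$\mathrm{Var}f(X'_U)\le\mathrm{Lip}(f)^2B^2\big[u+2nqp\,u+2n(qp)^2u^2\big]\le\big(\tau u\,\mathrm{Lip}(f)\big)^2 .$$
The covariance is thus at most $\tau\Psi$.

In Cases 2 and 3 we have $\tau\le\delta e^{-\psi(r)}$, which completes the proof. ∎

#### A.1.4 Proof of Theorem 1 and Corollary 1.1

Let $X$ be a local function of a finite-valued IID field $\zeta$, so that $h(X\mid\zeta)=0$. Applying Proposition 3 $k$ times with parameter $\delta'/k$ gives a block factor that is a $\delta'$-perturbation of $X$ and has entropy at most $0.9^kh(\zeta)+\delta'$.

Start from IID fair bits $X^{(0)}$. Recursively choose a block factor $X^{(j)}$ that is a $\delta_j$-perturbation of $X^{(j-1)}$, and an integer $n_j$, such that
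$$H\big(X^{(j)}_{Q_{n_i}}\big)<n_i^d/i\qquad\text{for all }i\le j.$$
The inequalities with $i<j$ persist if $\delta_j$ is small, and we also require $\delta_j\le2^{-j}\delta$. The finite-dimensional laws converge to those of a stationary field. The covariance bounds and the entropy bounds pass to the limit, which proves Theorem 1.

In Corollary 1.1(i), the moment and decay conditions are immediate. For small $\delta$,
$$|D_n|^{-1}\mathrm{Var}\sum_{i\in D_n}X_i\ge\mathrm{Var}X_0-2\delta\sum_{i\ne0}e^{-\psi(\rho(0,i))}>0 .$$

For (ii), let $r$ be an integer. The field $(X_{ri})_i$ has entropy at most $r^dh(X)=0$. This entropy equals the conditional entropy of $X_0$ given its lexicographic past in $r\mathbb Z^d$.

For (iii), the $Y_{i,n}$ are independent along each coset of $(r+1)\mathbb Z^d$. Therefore
$$\sum_{i\in Q_n}I(X_i;Y_{i,n})\le(r+1)^dH(X_{Q_n})=o(n^d).$$
By Pinsker's inequality, the average total variation distance between the law of $(X_i,Y_{i,n})$ and the product of its marginals tends to zero. For every fixed $y$, we have $\mathbb E\min\{1,|X_i-y|\}\ge\frac12-\delta$. ∎

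### A.2 Proof of Theorem 2

Let $\alpha(X_U,X_V)$ be the supremum of $|\mathbb P(E\cap E')-\mathbb P(E)\mathbb P(E')|$ over $E\in\sigma(X_U)$ and $E'\in\sigma(X_V)$. On a finite alphabet $A$, indicators are 1-Lipschitz, so
$$\alpha(X_U,X_V)\le C(u+v)e^{-\psi(\rho(U,V))}.\tag{A.4}$$
This is the only consequence of weak dependence that we use.

For a stationary real-valued field, quantize at finitely many points where the distribution function of $X_0$ has a finite derivative. Almost every point has this property. Smooth the indicator of an event of the quantized $X_U$ by adding independent uniform noise on $[-\epsilon,\epsilon]$ to the coordinates and averaging. The result is $\epsilon^{-1}$-Lipschitz and differs from the indicator with probability at most $Cu\epsilon$. Taking $\epsilon=e^{-\psi(\rho(U,V))/2}$ shows that the quantized field satisfies (A.4) with $\psi/2$. Thus (ii) follows from the proof of (i), by choosing one such point $z$ with $0<\mathbb P(X_0>z)<1$.

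Fix a row, with region $D$ and $|D|^{-1}\sum_iH(X_i)\ge a>0$. No constant below depends on the row. For finite $T\subset\mathbb Z^d$, define
$$\mathsf H(T)=|D|^{-1}\sum_{x\in\mathbb Z^d}H(X_{(T+x)\cap D}),\qquad h_n=n^{-d}\,\mathsf H(Q_n).$$
The function $\mathsf H$ is translation invariant, increasing and submodular. All side lengths below are powers of two. Along these, $h_n$ decreases to $H(X_D)/|D|$, and $h_n\ge an^{-d}$.

For a large $R$, define the average entropy of a hole in $Q_R$ by
$$\mathsf E(T)=R^{-d}\sum_{x\in\mathbb Z^d}\big[\mathsf H(Q_R)-\mathsf H(Q_R\setminus(T+x))\big].$$
This function is nonnegative, translation invariant and supermodular, and $\mathsf E(\emptyset)=0$. Grouping the $x$ by their residue modulo $n$ and using superadditivity gives $\mathsf E(Q_n)\le n^dh_R$. Put
$$\Delta_n=\mathsf E(Q_n)-2^d\,\mathsf E(Q_{n/2})\ge0 .$$
Telescoping yields
$$\sum_{n=2,4,8,\dots}n^{-d}\Delta_n\le h_R.\tag{A.5}$$
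The next two claims show that a loss of entropy between scales $S$ and $R$ contributes to (A.5) at many scales at once.

**Claim A.2.** *For every box $B\subset Q_n$, we have $\mathsf E(Q_n)-\mathsf E(Q_n\setminus B)-\mathsf E(B)\le2d\Delta_n$.*

*Proof.* For $T\subset Q_n$, put $\mathsf c(T)=\mathsf E(Q_n)-\mathsf E(Q_n\setminus T)-\mathsf E(T)$. This function is nonnegative and submodular, so $\mathsf c(T\cap T')\le\mathsf c(T)+\mathsf c(T')$. A box is the intersection of $2d$ slabs, each obtained by cutting $Q_n$ with one coordinate hyperplane.

Let $\phi(k)$ be the value of $\mathsf E$ on a slab of thickness $k$ in a fixed direction. Supermodularity and translation invariance give $\phi(k+1)+\phi(k-1)\ge2\phi(k)$. For a slab, $\mathsf c$ therefore equals
$$\phi(n)-\phi(k)-\phi(n-k)\le\phi(n)-2\phi(n/2)\le\Delta_n .\qquad∎$$

**Claim A.3.** *If $4\le n\le S\le R$ and $\psi(n/4)\ge4d\log R$, then*
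$$\psi(n/4)(h_S-h_R)\le C(\Delta_n+R^{-d}).$$

*Proof.* Write $\psi=\psi(n/4)$. Let $b$ be the largest power of two with $b^d\le\psi/(8\log(8|A|))$. Then $b\le n/4$, so $Q_n$ contains a cube $B$ of side $b$ at distance at least $n/4$ from its complement. With $B_x=Q_R\cap(B+x)$ and $V_x=Q_R\setminus(Q_n+x)$,
$$\mathsf E(Q_n)-\mathsf E(Q_n\setminus B)=R^{-d}\sum_x\big[\mathsf H(B_x)-\mathsf I_x\big],$$
where $\mathsf I_x=\mathsf H(B_x)+\mathsf H(V_x)-\mathsf H(B_x\cup V_x)$.

As $x$ runs over a coset of $R\mathbb Z^d$, the sets $B_x-x$ partition $B$. Hence $R^{-d}\sum_x\mathsf H(B_x)\ge b^dh_b$.

The derivative of $p\log p$ has norm one in $L^2[0,1]$, so $|p\log p-p'\log p'|\le|p-p'|^{1/2}$. Applying this to each atom of $X_U$ gives
$$I(X_U;X_V)\le|A|^{u}\sqrt{2\alpha(X_U,X_V)} .$$
At most $|B||D|$ translates of $B_x$ meet $D$, and $B_x$ is nonempty for at most $|B|R^d$ values of $x$. By (A.4) and $|B|^{5/2}\le8^{|B|}$,
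$$R^{-d}\sum_x\mathsf I_x\le C|B|^{5/2}|A|^{|B|}R^{d/2}e^{-\psi/2}\le Ce^{-\psi/4}\le CR^{-d}.$$
Since $\mathsf E(B)\le b^dh_R$, Claim A.2 gives $b^d(h_b-h_R)\le2d\Delta_n+CR^{-d}$. Finally, $b^d\ge c\psi$ and $h_b\ge h_S$. ∎

Multiply Claim A.3 by $n^{-d}$ and sum over the admissible $n\in[\log R,S]$. By (A.5) and $R^{-d}\le h_R/a$, the right-hand side is at most $Ch_R$. The excluded $n$, for which $\psi(n/4)<4d\log R$, contribute at most $8d$ to $\sum n^{-d}\psi(n/4)$. Comparing this sum with $J$, and using $J(2r)-J(r)\le\log2$, we obtain
$$(h_S-h_R)\big(J(S)-J(\log R)-C\big)\le Ch_R.\tag{A.6}$$

Choose $\gamma_0<1$ with $J(\log R)\le\gamma_0J(R)$ for large $R$, and $\lambda>1$ with $\lambda\gamma_0<1$. Let $S_j$ be the least power of two with $J(S_j)\ge\lambda^j$, so that $J(S_j)\le\lambda^j+1$. For $j$ at least some fixed $j_0$, (A.6) gives
$$h_{S_j}\le(1+C\lambda^{-j})\,h_{S_{j+1}}.$$
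The product of these factors converges. Hence $H(X_D)/|D|\ge c\,h_{S_{j_0}}\ge c\,aS_{j_0}^{-d}$. ∎

For a stationary field satisfying (A.4), the same proof works with $\mathsf H(T)=H(X_T)$. Summing the differences $h_{S_j}-h_{S_{j+1}}$ then gives, for large powers of two $n$,
$$h_n-h(X)\le C/J(n).\tag{A.7}$$

### A.3 Proof of Theorem 3

For two laws on a finite product of finite sets, $\bar d$ is the least expected fraction of differing coordinates in a coupling. For stationary fields, it is the limit of this quantity over cubes. We use two facts from Ornstein theory for $\mathbb Z^d$ (Ornstein and Weiss, 1987):

- On a fixed finite alphabet, a $\bar d$-limit of factors of IID fields is a factor of an IID field.
- A stationary field is a factor of an IID field if it is generated by an increasing sequence of finite-valued factors that have this property.

**Lemma A.4.** *Let $X=(X_1,\dots,X_N)$ and $W$ be finite-valued, with $\alpha(X,W)\le\alpha$ for some $\alpha\in(0,1)$. Put $T=\sum_iH(X_i)-H(X)$. For $\epsilon\in(0,1)$,*
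$$\mathbb E\,\bar d\big(\mathcal L(X\mid W),\mathcal L(X)\big)\le\epsilon+\sqrt{\frac{I(X;W)}N}+4\sqrt\alpha+\frac{8T/\epsilon+4}{\log(1/\alpha)} .$$

*Proof.* The first two steps adapt Austin (2018).

*Step 1: deleting coordinates.* Deleting a coordinate lowers $\sum_iH(X_i)-H(X)$ by its mutual information with the remaining ones. Delete coordinates one at a time while this information exceeds $T/(\epsilon N)$. At most $\epsilon N$ are deleted, which costs at most $\epsilon$ in $\bar d$. Now let $X$ denote the remaining vector and $\mu$ its law. Put
$$e(\nu)=\sum_iH_\nu(X_i\mid X_{-i})\le H(\nu).$$
Then $H(\mu)-e(\mu)\le\sum_iI(X_i;X_{-i})\le T/\epsilon$.

*Step 2: decomposing the law.* Choose a finite mixture $\mu=\sum_lp_l\nu_l$ that minimizes $\sum_lp_l[H(\nu_l)-2e(\nu_l)]$. It exists by compactness and Carathéodory's theorem. Let $L$ be its label, drawn conditionally independently of $W$ given $X$, and put $I'=\sum_iI(X_i;L\mid X_{-i})$. Comparison with the trivial mixture gives $I(X;L)\ge2I'$. Also $I(X;L)-I'\le H(\mu)-e(\mu)$. Hence $I(X;L)\le2T/\epsilon$.

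Fix a positive function $g$, and split $\nu_l$ further by a Bernoulli variable with success probability $\tau g(X)$. Minimality, at first order as $\tau\to0$, gives
$$\mathrm{Ent}_{\nu_l}(g)\le2\sum_i\mathbb E_{\nu_l}\mathrm{Ent}_{\nu_l}(g\mid X_{-i}),$$
where $\mathrm{Ent}(g)=\mathbb E[g\log g]-\mathbb Eg\log\mathbb Eg$. Let $f$ be 1-Lipschitz for the Hamming distance, and take $g=e^{tf}$. Each term of the sum is at most $t^2\nu_l(e^{tf})/8$. Herbst's argument gives $\log\nu_l(e^{t(f-\nu_lf)})\le Nt^2/4$. By the variational formula for relative entropy, every law $\nu$ satisfies
$$\nu f-\nu_lf\le\sqrt{N\,\mathrm{KL}(\nu\,\|\,\nu_l)}.\tag{A.8}$$

*Step 3: using the bound on $\alpha$.* By Kantorovich duality, it suffices to bound $N^{-1}\mathbb Ef_W(X)$, where each $f_w$ is 1-Lipschitz and $\mu f_w=0$. In particular, $|f_w|\le N$. Since $I(X;W\mid L)\le I(X;W)$, (A.8) gives
$$\mathbb E[f_W(X)-\nu_Lf_W]\le\sqrt{N\,I(X;W)} .$$
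With $\phi_l=d\nu_l/d\mu$, the remaining term is
$$\mathbb E\,\nu_Lf_W=\sum_lp_l\,\mathrm{Cov}\big(\phi_l(X),\nu_lf_W\big).$$
Truncate $\phi_l$ at $M=\alpha^{-1/2}$. The truncated parts contribute at most $4MN\alpha$. By (A.1), the remainders contribute at most
$$2N\,\mathbb P(\phi_L(X)>M)\le2N\,\frac{I(X;L)+1}{\log M},$$
where we used $\mathbb E(\log\phi_L(X))_+\le I(X;L)+1$. ∎

We now prove the theorem, and may assume $\gamma\in(0,1)$. By quantization and the second fact above, it suffices to treat a finite-valued field that satisfies (A.4) with $\psi(r)=\frac12r^d(\log\log r)^{-\gamma}$ for large $r$. Write $h=h(X)$. Then (A.7) gives
$$h_n-h\le C\frac{\log\log n}{\log n}.$$
The chain rule in lexicographic order also gives $H(X_U)\ge h|U|$ for every finite $U$.

For a large power of two $n$, put
$$\Lambda=\log\log n,\qquad\epsilon=\epsilon(n)=\Lambda^{-(1-\gamma)/(d+3)},\qquad R=R(n)=2^{\lfloor\sqrt n\rfloor}.$$

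**Claim A.4.** *Let $B_1,\dots,B_k\subset Q_R$ be disjoint cubes of side $n$. The law of $X$ on their union is within $C\epsilon$ in $\bar d$ of the product of the laws of the $X_{B_j}$.*

*Proof.* Choose a power of two $m$ with $m^d$ of order $\sqrt{\log n}$. Divide $B_j$ into cells of side $m$, and discard those within distance $\epsilon n$ of its complement. This costs $C\epsilon$. Apply Lemma A.4 with the $N\ge\frac12(n/m)^d$ remaining cells as coordinates and with $W_j=X_{B_1\cup\dots\cup B_{j-1}}$.

We have $T\le n^d(h_m-h)\le Cn^d\Lambda^{-1}\log\Lambda$. By (A.4), we may take $\log(1/\alpha)=c\epsilon^dn^d\Lambda^{-\gamma}$. The last two terms in the lemma thus total at most $C\epsilon^2\log\Lambda\le\epsilon$. Moreover,
$$\frac1k\sum_j\frac{I(X_{B_j};W_j)}N\le\frac{n^d(h_n-h)}N\le\frac{C\Lambda}{\sqrt{\log n}}\le\epsilon^2 .$$
Hence $\mathbb E\,\bar d(\mathcal L(X_{B_j}\mid W_j),\mathcal L(X_{B_j}))$ is at most $C\epsilon$ on average over $j$. Couple the cubes one after another. ∎

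Start from a large power of two $n_0$, and put $n_{j+1}=R(n_j)$. This sequence grows like a tower of exponentials, so $\Sigma=\sum_{j\ge0}\epsilon(n_j)$ tends to zero as $n_0\to\infty$. By repeated use of Claim A.4, the law of $X_{Q_{n_j}}$ is within $C\Sigma$ in $\bar d$ of independent copies of $X_{Q_{n_1}}$ on the grid of side $n_1$, for every $j\ge1$.

Take $Z$ from Lemma A.3 with $t=n_0$ and parameter $\varepsilon$. Form a block factor $Y$ by placing independent copies of $X_{Q_{n_0}}$ on the tiles and a fixed symbol elsewhere. Given $Z$, apply Claim A.4 within each grid cube of side $n_1$ to the tiles that it contains. The remaining sites have expected density at most $\varepsilon+2dn_0/n_1$. Therefore
$$\bar d(X,Y)\le C\Sigma+\varepsilon+2dn_0/n_1 .$$
The right-hand side can be made arbitrarily small, so $X$ is a factor of an IID field. ∎
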